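\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\st}{\succeq_{st}}
\DeclareMathOperator{\Cov}{Cov}

\title{Stochastic Dominance via Pointwise Maxima:\\ A Short Proof for Confounder Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Comparing a treated unit with a similar untreated one can reveal unobserved confounders, provided the treated unit tends to be larger along them. Ple\v{c}ko, Okanovi\'c, Hoefler and Bareinboim proved this for three matching strategies. They used a theorem of Karlin and Rinott, which rests on the four functions theorem. We give a proof from first principles. Its core is one induction on the number of confounders, in which two conditional densities are compared through their pointwise maximum. The densities may be discrete or continuous, and they may vanish. We need no four functions theorem, no result on log-supermodular marginals, and no smoothing. The proof also shows that one of the two derivative conditions in the original theorem can be dropped.
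\end{abstract}

\section{Introduction}

When two patients with the same record are treated differently, the reason may be something the record omits. Ple\v{c}ko et al.\ \cite{POHB} turn this into a study design, in which an expert is shown matched pairs and asked to explain the decisions. Their main theorem says that, under three ways of forming pairs, the unobserved confounders $U$ are stochastically larger in the treated unit. Its assumptions include a propensity that increases with $U$ and a log-supermodular conditional density for $U$.

The theorem contains the FKG correlation inequality (see Section~\ref{sec:z}), so a self-contained proof has to establish that inequality. Two short arguments are standard. The first, which underlies \cite{POHB}, goes through the four functions theorem \cite{AD,KR}. One proves an algebraic inequality for four numbers, symmetrizes to obtain the one-dimensional theorem, extends it to products, and specializes it to a criterion for stochastic order. The four-point hypothesis of that criterion is then checked for the laws being compared.

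The second argument is the simplest we know. One conditions on a single coordinate and applies the induction hypothesis to the ratio of two conditional densities. This requires a finite ratio, which the assumptions of the theorem do not provide.

\begin{example}[Two severity grades]\label{ex:band}
Let $U^{(1)},U^{(2)}\in\{0,\dots,5\}$ be unrecorded severity grades that differ by at most one, with all such pairs equally likely. These pairs are closed under coordinatewise minima and maxima, so the law is log-supermodular. The conditional density $q_1$ of $U^{(1)}$ given $U^{(2)}=1$ is uniform on $\{0,1,2\}$. The density $q_4$ given $U^{(2)}=4$ is uniform on $\{3,4,5\}$. Neither is a reweighting of the other.
\end{example}

Convolution removes the zeros of a general density, but the usual proof that it preserves log-supermodularity uses the four functions theorem again. We instead write both conditional densities as reweightings of their pointwise maximum, whose log-supermodularity is immediate from the definition.

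\addtocounter{example}{-1}
\begin{example}[Continued -- Taking the maximum]
The function $\max(q_1,q_4)$ is constant on $\{0,\dots,5\}$. Multiplying it by a non-increasing weight gives $q_1$, and multiplying it by a non-decreasing weight gives $q_4$.
\end{example}

Untreated and treated units are related to their population in the same way. One comparison therefore serves both for the induction step and for the matching strategies. Our contributions are these:
\begin{enumerate}[label=(\roman*)]
\item We use the maximum to make the conditioning argument work for every log-supermodular density (Lemma~\ref{lem:fkg}). The only classical inequality involved is Chebyshev's: two non-decreasing functions of one real variable have increments of the same sign.
\item We deduce the full theorem of \cite{POHB} (Theorem~\ref{thm:main}). For $Z$-dominance, a choice of weights replaces the four-point inequality and the two-step chain of the original proof. This also removes an assumption, one that fails for independent confounders with a logistic propensity (Example~\ref{ex:logit}).
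\end{enumerate}

\paragraph{Related work.}
Lemma~\ref{lem:fkg} is a known statement. It is due to Fortuin, Kasteleyn and Ginibre \cite{FKG} for finite lattices; for densities see \cite{Sarkar,Preston,KR,BB}. Other proofs use Markov chains \cite{Holley} or iterated folding \cite{Gandolfi}, and Chan and Pak \cite[\S1.5]{CP} discuss how existing proofs deal with zeros. The closest earlier argument is the conditioning induction, which goes back to \cite{Harris,Sarkar,FKG}; for positive densities see Battle and Rosen \cite{BR} and Ellis \cite{Ellis}. We keep its outline.

That maximization preserves supermodularity, with a monotone maximizer, is due to Topkis \cite{Topkis}. Splitting off the common part of two densities is familiar from maximal coupling. Passing from a monotone likelihood ratio to stochastic order through a covariance is also standard \cite{Whitt,SS}. For $\pi$-matching we use the balancing property \cite{RR} just as \cite{POHB} does. To our knowledge, what is new is the use of the maximum as the reference density in the induction, and the weaker assumption for $Z$-dominance.

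\section{Stochastic Dominance via Pointwise Maxima}

Let $X\in\{0,1\}$ be the treatment, $Z$ the vector of observed covariates, and $U\in\R^d$ the vector of unobserved ones. Densities on $\R^d$, including $P(u\mid z)$, are taken with respect to a product of $\sigma$-finite measures on $\R$. This covers continuous, discrete and mixed confounders. All functions are Borel, and vectors are ordered coordinatewise. A function $q:\R^d\to[0,\infty)$ is \emph{log-supermodular} if
\[
q(u)\,q(u')\le q(u\wedge u')\,q(u\vee u')\qquad\text{for all }u,u'.
\]
We write $P_1\st P_0$ if $\int\phi\,dP_1\ge\int\phi\,dP_0$ for every bounded non-decreasing $\phi$. By truncation, the inequality then holds for every non-decreasing $\phi$ for which both integrals exist.

Put $\pi(z,u)=P(X=1\mid z,u)$ and $\pi(z)=P(X=1\mid z)$. By Bayes' rule, $P(U\mid Z=z,X=x)$ has density proportional to
\[
h^{(x)}(z,u)=P(X=x\mid z,u)\,P(u\mid z).
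\]
Each comparison below is asserted whenever its two conditional laws are defined. The assumptions are:
\begin{enumerate}[label=(\roman*)]
\item $\pi(z,\cdot)$ is non-decreasing for every $z$.
\item $P(\cdot\mid z)$ is log-supermodular for every $z$.
\item For some $x\in\{0,1\}$, $h^{(x)}$ is positive, $\log h^{(x)}$ is twice differentiable, and
\[
\frac{\partial^2\log h^{(x)}}{\partial z^{(l)}\,\partial u^{(j)}}\le0\qquad\text{for all }l,j.
\]
\end{enumerate}
Condition (iii) is imposed on the whole space, or on a product of intervals in which $(Z,U)$ takes its values.

\begin{theorem}[Stochastic dominance of matching strategies]\label{thm:main}
Under (i) and (ii),
\begin{align}
P(U\mid Z=z,X=1)&\st P(U\mid Z=z,X=0),\label{eq:z}\\
P(U\mid \pi(Z)=p,X=1)&\st P(U\mid \pi(Z)=p,X=0).\label{eq:pi}
\end{align}
If (iii) holds as well, then for $z'\le z$,
\begin{equation}\label{eq:dom}
P(U\mid Z=z',X=1)\st P(U\mid Z=z,X=0).
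\end{equation}
\end{theorem}

This is Theorem~1 of \cite{POHB}, whose assumptions are spelled out in Propositions~2--4 there. For \eqref{eq:dom}, that paper also assumes
\begin{equation}\label{eq:within}
\frac{\partial^2\log h^{(x)}}{\partial u^{(j)}\,\partial u^{(k)}}\ge0\qquad\text{for all }j\ne k,
\end{equation}
which we do not need. We take the three strategies in turn. Appendix~\ref{app:proofs} contains the complete proofs.

\subsection{$Z$-Matching}\label{sec:z}

The basic fact is that opposite monotone weights move a log-supermodular density in opposite directions. For a density $q$ and a weight $w\ge0$ with $0<\E_q w<\infty$, let $q^w$ be the law with density $wq/\E_q w$.

\begin{proposition}[Opposite reweightings]\label{prop:weights}
Let $q$ be a log-supermodular probability density. If $w_1$ is non-decreasing and $w_0$ is non-increasing on $\{q>0\}$, then $q^{w_1}\st q^{w_0}$.
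\end{proposition}

At a fixed $z$, the probabilities of being treated and of being left untreated are such a pair of weights.

\begin{proposition}[$Z$-matching]\label{prop:z}
Under (i) and (ii), relation \eqref{eq:z} holds for every $z$ with $0<\pi(z)<1$.
\end{proposition}

The difference between the two means of $\phi(U)$ in \eqref{eq:z} equals
\[
\frac{\Cov\big(\phi(U),\pi(z,U)\mid Z=z\big)}{\pi(z)\,(1-\pi(z))}.
\]
After an affine rescaling, any bounded non-decreasing function can serve as $\pi(z,\cdot)$. This is the sense in which the theorem contains the FKG inequality, and it is why we prove that inequality rather than cite it.

\subsection{$\pi$-Matching}

On a level set of the propensity score, treatment carries no information about $Z$. The previous comparison can therefore be averaged over the level set.

\begin{proposition}[$\pi$-matching]\label{prop:pi}
Under (i) and (ii), relation \eqref{eq:pi} holds for $p\in(0,1)$.
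\end{proposition}

\subsection{$Z$-Dominance}

Condition (iii) says that lowering $z$ multiplies $h^{(x)}$ by a non-decreasing function of $u$. This factor can be absorbed into one of the weights in Proposition~\ref{prop:weights}.

\begin{proposition}[$Z$-dominance]\label{prop:dom}
Under (i)--(iii), relation \eqref{eq:dom} holds for $z'\le z$.
\end{proposition}

\paragraph{Why condition \eqref{eq:within} disappears.}
The proof in \cite{POHB} passes through an intermediate law that is conditioned on treatment, and \eqref{eq:within} makes that law log-supermodular. Our reference density is $P(\cdot\mid z)$ or $P(\cdot\mid z')$, which is already log-supermodular by (ii).

\paragraph{Limitations.}
For strictly positive densities the maximum is unnecessary, since the classical induction applies. The four functions theorem also has a short proof, so the saving over that route lies mainly in the number of ingredients and intermediate statements. That route also gives the general Karlin--Rinott criterion, which we neither use nor reprove. Finally, we remove \eqref{eq:within} only from Theorem~1 of \cite{POHB}, and not from the comparison of strategies in its Theorem~2.

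\appendix
\section{Proofs}\label{app:proofs}

Theorem~\ref{thm:main} consists of Propositions~\ref{prop:z}--\ref{prop:dom}. They rest on one lemma.

\begin{lemma}[FKG inequality]\label{lem:fkg}
Let $q$ be a log-supermodular probability density on $\R^d$, and let $f,g$ be bounded functions that are non-decreasing on $\{q>0\}$. Then $\Cov_q(f,g)\ge0$.
\end{lemma}

\begin{proof}
We induct on $d$. For $d=0$ the space is a point and the covariance is zero.

\emph{Conditioning.} Let $(V,T)\in\R^{d-1}\times\R$ have density $q$. We consider only values $t$ for which $c(t)=\int q(\cdot,t)$ is positive and finite; $T$ takes such a value almost surely. Put $q_t=q(\cdot,t)/c(t)$, $f_t=f(\cdot,t)$ and $F(t)=\int f_tq_t$, and define $G$ from $g$ in the same way. Since $c(a)c(b)=c(a\wedge b)c(a\vee b)$ for scalars $a,b$, we have
\begin{equation}\label{eq:slices}
q_a(v)\,q_b(v')\le q_{a\wedge b}(v\wedge v')\,q_{a\vee b}(v\vee v').
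\end{equation}
In particular each $q_t$ is log-supermodular, so $\E_q[fg\mid T]\ge F(T)G(T)$ by induction. With $T'$ an independent copy of $T$, it follows that
\[
\Cov_q(f,g)\ge\Cov\big(F(T),G(T)\big)=\tfrac12\,\E\big[(F(T)-F(T'))(G(T)-G(T'))\big].
\]
It remains to show that $F$ is non-decreasing, as the same argument applies to $G$.

\emph{The maximum.} Fix $s<t$ and let $m=\max(q_s,q_t)$. For $a,b\in\{s,t\}$ the right side of \eqref{eq:slices} is at most $m(v\wedge v')\,m(v\vee v')$, so $m$ is log-supermodular. For $v\le v'$, \eqref{eq:slices} gives $q_t(v)q_s(v')\le q_s(v)q_t(v')$, which says that $R=q_t/q_s\in[0,\infty]$ is non-decreasing on $\{m>0\}$. On that set, the bounded functions
\[
r=\frac{q_t-q_s}{m}=\min(R,1)-\min(1/R,1),
\qquad
k=\begin{cases}f_s&\text{where }R\le1,\\ f_t&\text{where }R>1\end{cases}
\]
are therefore non-decreasing too. Indeed, $k$ evaluates $f$ only at points where $q>0$, and as $v$ increases the last coordinate can switch only from $s$ to $t$. Set $r=k=0$ where $m=0$.

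Since $\int rm=0$, the induction hypothesis for the density $m/\!\int m$ gives $\int krm\ge0$. The definition of $k$ now yields
\[
F(t)-F(s)=\int(f_tq_t-f_sq_s)=\int krm+\int(f_t-f_s)\min(q_s,q_t)\ \ge\ 0,
\]
because $f_t\ge f_s$ wherever $q_s$ and $q_t$ are both positive.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
The function $g=w_1/\E_qw_1-w_0/\E_qw_0$ is non-decreasing on $\{q>0\}$ and is $q$-integrable with mean zero. For bounded non-decreasing $\phi$,
\[
\int\phi\,dq^{w_1}-\int\phi\,dq^{w_0}=\Cov_q(\phi,g).
\]
This is non-negative by Lemma~\ref{lem:fkg}. If $g$ is unbounded, apply the lemma to $(g\wedge n)\vee(-n)$ and use dominated convergence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:z}]
Apply Proposition~\ref{prop:weights} with $q=P(\cdot\mid z)$, $w_1=\pi(z,\cdot)$ and $w_0=1-\pi(z,\cdot)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pi}]
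Let $\nu_p$ be the conditional law of $Z$ on the level set $\{z:\pi(z)=p\}$. On this set $P(X=x\mid z)$ is a positive constant, so conditioning further on $X=x$ leaves $\nu_p$ unchanged. Thus, for both values of $x$,
\[
\E[\phi(U)\mid\pi(Z)=p,X=x]=\int\E[\phi(U)\mid Z=z,X=x]\,\nu_p(dz).
\]
For bounded non-decreasing $\phi$, Proposition~\ref{prop:z} orders the two integrands.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dom}]
Take $x$ as in (iii) and put $\rho(u)=h^{(x)}(z',u)/h^{(x)}(z,u)$. By (iii), each $\partial\log h^{(x)}/\partial u^{(j)}$ is non-increasing in $z$. As $z'\le z$, this gives $\partial\log\rho/\partial u^{(j)}\ge0$, so $\rho$ is non-decreasing. Choose
\[
\begin{array}{llll}
x=1:\quad & q=P(\cdot\mid z),\quad & w_1=\rho\,\pi(z,\cdot),\quad & w_0=1-\pi(z,\cdot);\\[4pt]
x=0: & q=P(\cdot\mid z'), & w_1=\pi(z',\cdot), & w_0=\big(1-\pi(z',\cdot)\big)/\rho.
\end{array}
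\]
In both cases $w_1q=h^{(1)}(z',\cdot)$ and $w_0q=h^{(0)}(z,\cdot)$. By (i), $w_1$ is non-decreasing and $w_0$ is non-increasing, and by (ii), $q$ is log-supermodular. Proposition~\ref{prop:weights} gives \eqref{eq:dom}.
\end{proof}

\section{An Example Supporting the Theory}

Dropping \eqref{eq:within} enlarges the scope of the theorem. The following example shows this with a multivariate form of the logistic calculation in \cite[Appendix~B]{POHB}.

\begin{example}[Independent confounders with a logistic propensity]\label{ex:logit}
Let $d\ge2$, and let $U\sim\mathcal N(0,I_d)$ be independent of $Z$. Take $\pi(z,u)=1/(1+e^{-\alpha-\beta^\top z-\gamma^\top u})$, where all entries of $\beta$ and $\gamma$ are positive. Conditions (i) and (ii) hold. Writing $\pi=\pi(z,u)$, we have for both values of $x$ and all $j\ne k$,
\[
\frac{\partial^2\log h^{(x)}}{\partial z^{(l)}\,\partial u^{(j)}}=-\beta_l\gamma_j\,\pi(1-\pi)<0,
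\qquad
\frac{\partial^2\log h^{(x)}}{\partial u^{(j)}\,\partial u^{(k)}}=-\gamma_j\gamma_k\,\pi(1-\pi)<0.
\]
Hence (iii) holds and Theorem~\ref{thm:main} gives $Z$-dominance, although \eqref{eq:within} fails at every point.
\end{example}

\end{document}
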